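\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Dynamic Individual Mediation Effects\\ from a Single Substitution Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation analysis asks how much of a treatment effect is transmitted by an intermediate variable. For a linear Markov mediation process with several dependent mediators, Luo, Shi, Wang, Wu and Li (2025) found closed forms for the effect transmitted by one mediator, over a finite and an infinite horizon. We give a short, self-contained proof of both formulas. We substitute into the outcome equation all structural equations except those of the mediator under study. The resulting identity survives every intervention that the problem involves, and differentiating it gives the finite-horizon formula. With time-invariant parameters, that formula becomes an identity between generating functions, whose value at one is the infinite-horizon formula. The argument does not use stationarity, and the only limit assumed to exist is the one that defines the effect. We also show by example that stationarity does not guarantee the existence of this limit, and we determine exactly when it exists.
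\end{abstract}

\section{Introduction}

Mediation analysis separates the effect of a treatment on an outcome into a part that passes through an intermediate variable and a part that does not. In the simplest linear model, the first part is the effect of the treatment on the mediator times the effect of the mediator on the outcome \citep{baron1986}. One obtains this product rule by substituting one linear equation into another, a calculation familiar from regression \citep{cochran1938}, or by summing over directed paths \citep{wright1921}.

Three lines of research extend the product rule. The first allows many dependent mediators at one time point. \citet[Theorem~3.2]{nandy2017} give a recursion that reduces a joint intervention to interventions on fewer variables, and \citet[Proposition~2.1]{chakrabortty2018} use its simplest case to obtain a product formula for an individual mediator. The second follows a mediator over time, with a finite horizon \citep{vanderweele2017} or an infinite one \citep{ge2023}. The third concerns vector autoregressions. There, \citet{wegner2024} compute effects along collections of paths from impulse responses, and \citet{dufour2025} study the contribution of a mediator when the other variables are held fixed. Under stability conditions, \citet{reiter2023} represent causal effects between whole processes by convolutions and rational transfer functions.

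This article concerns the main result of \citet{luo2025}, which joins the first two lines. Their Theorems~1 and~2 give closed forms for the effect of one among several dependent, time-varying mediators, in the finite-horizon and infinite-horizon settings. Their estimators, and the asymptotic theory for those estimators, are built on these two formulas. Our subject is the proof of the formulas.

There are two difficulties. First, the effect is defined by intervening on the mediator at every stage at once. The original proof removes these interventions one at a time, in two chains of identities whose steps are instances of the recursion of \citet{nandy2017}. Second, the long-run average involves a triple sum with a recursively defined summand. The original proof expands this sum, splits it in two, and solves for a family of auxiliary limits of single and iterated sums, whose convergence it takes for granted.

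Our proof has two components. First, we eliminate from the outcome equation every variable that is neither exogenous nor the mediator of interest. That mediator's own equations are never used, so the resulting identity holds whether or not we intervene on it. Three derivatives of the identity give the finite-horizon theorem, with no path enumeration and no calculus of joint interventions. Second, for time-invariant parameters the finite-horizon theorem consists of two convolutions with a common factor. Dividing their generating functions cancels the factor, and one weighted average gives the infinite-horizon theorem. No auxiliary limits occur. The tools are classical: the autonomy of structural equations \citep{pearl2000}, generating functions for renewal equations \citep[Chapter~XIII]{feller1968}, and Abel summation \citep{hardy1949}. The second component is close in spirit to the transfer functions of \citet{reiter2023}, but needs no stability condition. We use no result from the mediation or time series literature.

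Section~\ref{sec:model} sets out the model and the definitions. Section~\ref{sec:eval} works through an example, states the two theorems, and adds a criterion for the existence of the infinite-horizon effect. Section~\ref{sec:discussion} concludes, and the Appendix contains the complete proofs.

\section{Model and Definition}
\label{sec:model}

We recall the model and the target of \citet{luo2025}, keeping their notation where possible.

\subsection{Structural equations and interventions}

At stage $t\ge1$ there is a treatment $A_t\in\R$, a vector of mediators $M_t=(M_{t1},\dots,M_{td})^\top$, and an outcome $R_t\in\R$. Starting from initial values $(M_0,R_0)$, the mediators and outcomes are generated by
\begin{equation}\label{eq:model}
\begin{aligned}
M_t&=\mu_t+W_t^\top(M_t-\mu_t)+\epsilon_{wt},\\
R_t&=\alpha_{2t}+\delta_{2t}A_t+\gamma_{2t}^\top M_{t-1}+\zeta_{2t}R_{t-1}+\kappa_t^\top M_t+\epsilon_{rt},
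\end{aligned}
\end{equation}
where $\mu_t$ abbreviates $\alpha_{1t}+\delta_{1t}A_t+\Gamma_{1t}M_{t-1}+\zeta_{1t}R_{t-1}$. Here $\alpha_{1t},\delta_{1t},\zeta_{1t},\gamma_{2t},\kappa_t\in\R^d$, $\alpha_{2t},\delta_{2t},\zeta_{2t}\in\R$, $\Gamma_{1t}\in\R^{d\times d}$, and $W_t\in\R^{d\times d}$ is the weight matrix of a directed acyclic graph. The $k$th row of the first line of \eqref{eq:model} is the equation of $M_{tk}$. The whole system is acyclic.

The treatments are randomly assigned, so they have no parents. We call the treatments, errors and initial values \emph{exogenous}, and assume that they have finite means. The further distributional conditions of \citet{luo2025} are not needed.

An intervention $do(\cdot)$ sets the listed variables to constants and discards their equations. All other equations and exogenous variables are unchanged \citep{pearl2000}. Every variable is then an affine function, with nonrandom coefficients, of the assigned values and the exogenous variables. The derivatives below are therefore constants. For a binary treatment they equal the differences between $a=1$ and $a=0$, so that case is included.

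\subsection{Individual mediation effect}

Fix $j\in\{1,\dots,d\}$ throughout.

\begin{definition}[Finite horizon]\label{def:finite}
The individual mediation effect of mediator $j$ over $T$ stages is
\[
\eta_j^{(T)}=\sum_{t=1}^T\frac{\partial}{\partial a}\Big\{\E[R_t\mid do(A_s=a,\ \forall s\le t)]-\E[R_t\mid do(A_s=a,\ M_{sj}=m,\ \forall s\le t)]\Big\},
\]
with $\eta_j^{(0)}=0$.
\end{definition}

\begin{definition}[Infinite horizon]\label{def:infinite}
When $\eta_j^{(T)}/T$ has a finite limit as $T\to\infty$, this limit is the infinite-horizon effect $\eta_j^{(\infty)}$.
\end{definition}

These are Definitions~1 and~3 of \citet{luo2025}. In particular, the proviso that the limit exists belongs to their definition.

\section{Evaluation of the Mediation Effect}
\label{sec:eval}

We begin with an example that shows the method. We then state the substitution identity in general and draw the two formulas from it.

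\subsection{An illustrative example}
\label{sec:example}

Take $d=1$, fix $\rho\in\R$, and let
\[
M_t=-\rho R_{t-1}+\epsilon_{wt},\qquad R_t=A_t+\rho R_{t-1}+M_t+\epsilon_{rt}.
\]
Substituting the second equation into itself, and leaving the first alone, gives
\[
R_t=\sum_{i=1}^t\rho^{t-i}(A_i+M_i+\epsilon_{ri})+\rho^tR_0.
\]
This holds under both interventions in Definition~\ref{def:finite}, so only the terms in $M_i$ contribute to their difference. When the mediator is left free, $R_t=A_t+\epsilon_{wt}+\epsilon_{rt}$. The derivative of $M_i$ in the common treatment value $a$ is then $0$ for $i=1$ and $-\rho$ for $i\ge2$. Hence
\begin{equation}\label{eq:example}
\eta_1^{(t)}-\eta_1^{(t-1)}=-\rho\sum_{i=2}^t\rho^{t-i}.
\end{equation}
For $|\rho|<1$ we obtain $\eta_1^{(\infty)}=-\rho/(1-\rho)$.

\subsection{Intermediate quantities}

For a scalar variable $Y$ and a scalar or vector variable $Z$, write
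\[
\theta_{Y\to Z}=\frac{\partial}{\partial y}\E[Z\mid do(Y=y)]
\]
for the total effect. Thus $\theta_{Y\to Y}=1$, and $\theta_{Y\to Z}=0$ if $Z$ belongs to an earlier stage than $Y$. For $1\le i\le t$, put
\begin{equation}\label{eq:c}
c_{it}=\frac{\partial}{\partial m_i}\E[R_t\mid do(M_{ij}=m_i,\dots,M_{tj}=m_t)].
\end{equation}
This is the quantity that \citet{luo2025} denote by $\theta_{M_{ij}\to R_t}^{M_{ij},\dots,M_{tj}}$. In the example, $c_{it}=\rho^{t-i}$.

\begin{lemma}[Substitution identity]\label{lem:identity}
For each $t\ge1$ there are constants $b_{1t},\dots,b_{tt}$ and an affine function $U_t$ of the errors and initial values such that
\begin{equation}\label{eq:identity}
R_t=\sum_{s=1}^t b_{st}A_s+\sum_{i=1}^t c_{it}M_{ij}+U_t
\end{equation}
under every intervention on a subset of $\{A_s,M_{sj}:1\le s\le t\}$.
\end{lemma}

\subsection{The finite-horizon setting}

Comparing \eqref{eq:identity} under the two interventions in Definition~\ref{def:finite} expresses the mediation effect through the $c_{it}$. Reading it under $do(M_{sj}=m)$ determines the $c_{it}$ from total effects. Together these give Theorem~1 of \citet{luo2025}, including its recursion.

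\begin{theorem}[Finite-horizon formula]\label{thm:finite}
Under model \eqref{eq:model} with randomly assigned treatments, for every $t\ge1$,
\begin{equation}\label{eq:finite}
\eta_j^{(t)}=\eta_j^{(t-1)}+\sum_{s=1}^t\sum_{i=s}^t\theta_{A_s\to M_{ij}}\,c_{it},
\end{equation}
where
\begin{equation}\label{eq:recursion}
c_{st}=\theta_{M_{sj}\to R_t}-\sum_{i=s+1}^t\theta_{M_{sj}\to M_{ij}}\,c_{it},\qquad s=t,t-1,\dots,1.
\end{equation}
\end{theorem}

\subsection{The infinite-horizon setting}

Now let the parameters be time-invariant, and drop their index $t$. Write $X_t=(M_t^\top,R_t)^\top$, and collect the total effects in the formal power series
\begin{equation}\label{eq:series}
u(z)=\sum_{t\ge1}\theta_{A_1\to X_t}\,z^{t-1},\qquad
v(z)=\sum_{t\ge1}\theta_{M_{1j}\to X_t}\,z^{t-1},\qquad
G(z)=\frac{u_j(z)\,v_{d+1}(z)}{v_j(z)}.
\end{equation}
Subscripts on $u$ and $v$ denote coordinates, and the quotient is defined because $v_j(0)=1$. The proof shows that $G$ is rational and that $\eta_j^{(\infty)}=G(1)$.

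To express this value, we use the constants of \citet{luo2025}:
\begin{equation}\label{eq:B}
\begin{gathered}
B_6=\begin{pmatrix}0&0\\ \kappa^\top&0\end{pmatrix},\qquad
B_7=\begin{pmatrix}\Gamma_1&\zeta_1\\ \gamma_2^\top&\zeta_2\end{pmatrix},\qquad
B_1=N^{-1}\{(1-\zeta_2)\delta_1+\delta_2\zeta_1\},\\
\begin{pmatrix}B_2\\ B_{3j}\end{pmatrix}=(I-B_6-B_7)^{-1}B_7\,\theta_{M_{1j}\to X_1},\qquad
\begin{pmatrix}B_4\\ B_{5j}\end{pmatrix}=B_{1j}\begin{pmatrix}B_2\\ B_{3j}\end{pmatrix}.
\end{gathered}
\end{equation}
Here $N=(1-\zeta_2)(I-\Gamma_1)-\zeta_1(\kappa+\gamma_2)^\top$, the matrices $B_6,B_7$ are of order $d+1$, and $B_{1j},B_{2j},B_{4j}$ are the $j$th coordinates of $B_1,B_2,B_4\in\R^d$.

\begin{theorem}[Infinite-horizon formula]\label{thm:infinite}
Under model \eqref{eq:model} with randomly assigned treatments and time-invariant parameters,
\begin{equation}\label{eq:infinite}
\eta_j^{(\infty)}
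=B_{1j}\,\frac{\theta_{M_{1j}\to R_1}+B_{3j}}{1+B_{2j}}
=\theta_{M_{1j}\to R_1}B_{1j}+\frac{B_{5j}-\theta_{M_{1j}\to R_1}B_{4j}}{1+B_{2j}}
\end{equation}
whenever these expressions are defined, that is, whenever the limit in Definition~\ref{def:infinite} exists, the two inverses in \eqref{eq:B} exist, and $1+B_{2j}\ne0$.
\end{theorem}

The last expression in \eqref{eq:infinite} is the formula in Theorem~2 of \citet{luo2025}. Our conditions say only that the two sides of their formula have a meaning, and their hypothesis of stationarity has been dropped. The middle expression shows that the product rule persists in the long run, and that $B_4$ and $B_{5j}$ need not be computed.

\subsection{Existence of the limit}

\citet[Section~3.4]{luo2025} introduce stationarity in order to secure the existence of the limit. It does not do so, and the proviso in Definition~\ref{def:infinite} cannot be removed from their theorem.

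To see this, return to Section~\ref{sec:example}. Let $A_t,\epsilon_{wt},\epsilon_{rt}$, $t\ge0$, be mutually independent, with Bernoulli$(1/2)$ treatments and standard normal errors, and set $R_0=A_0+\epsilon_{w0}+\epsilon_{r0}$. For $t\ge1$, the triplet $(A_t,M_t,R_t)$ is then a fixed function of these variables at times $t-1$ and $t$. So for every $\rho$, this Markov process is strictly stationary and $1$-dependent. Moreover, $N=\det(I-B_6-B_7)=1$, $B_1=B_2=-\rho$, $B_{3j}=0$ and $\theta_{M_1\to R_1}=1$. For $\rho=2$ the right side of \eqref{eq:infinite} equals $2$, whereas \eqref{eq:example} gives
\[
\eta_1^{(T)}/T=(2T+2-2^{T+1})/T\longrightarrow-\infty.
\]
Here the mediator supplies the feedback that keeps the outcome stable, and holding it fixed removes that feedback. A related phenomenon is known in economics as instrument instability \citep{holbrook1972}.

The next result says exactly when the limit exists. It is not used in proving Theorems~\ref{thm:finite} and~\ref{thm:infinite}. Let $e_j$ be the $j$th coordinate vector of $\R^{d+1}$, and put
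\[
F=(I-B_6)^{-1}B_7,\qquad F_j=\{I-v(0)e_j^\top\}F.
\]

\begin{proposition}[Existence]\label{prop:exist}
Consider model \eqref{eq:model} with randomly assigned treatments and time-invariant parameters.
\begin{enumerate}
\item[(i)] The limit $\eta_j^{(\infty)}$ exists if and only if the rational function $G$, in lowest terms, has no pole in $|z|<1$, no pole at $z=1$, and at most simple poles elsewhere on $|z|=1$. In that case $\eta_j^{(T)}=G(1)\,T+O(1)$.
\item[(ii)] This condition holds if $F$ and $F_j$ both have spectral radius less than one.
\end{enumerate}
\end{proposition}

Part (i) evaluates the effect even when an inverse in \eqref{eq:B} fails to exist. In the example, $G(z)=-\rho z/(1-\rho z)$, so the limit exists exactly for $-1\le\rho<1$.

\section{Conclusion and Discussion}
\label{sec:discussion}

Both closed forms follow from the identity \eqref{eq:identity}. We end with comments on its interpretation and scope, and on estimation.

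\subsection{Connection to path analysis}

In the language of \citet{wright1921}, $c_{it}$ is the total weight of the directed paths from $M_{ij}$ to $R_t$ that do not return to mediator $j$. Equations \eqref{eq:finite} and \eqref{eq:recursion} thus sort paths by their last visit to that mediator. Substitution reaches the same equations without first translating interventions into path sums. It uses only linearity and acyclicity. Theorem~\ref{thm:finite} therefore holds, with the same proof, for longer lags and for additional time-varying covariates with linear equations, as long as the system is acyclic and the treatments have no parents.

\subsection{Consequences for estimation}

Since the formulas are unchanged, so are the plug-in estimators of \citet{luo2025}, whose asymptotic normality we have not revisited. The example shows, however, that \eqref{eq:infinite} can return a finite number for a stationary process that has no infinite-horizon effect. The matrices $F$ and $F_j$ involve only quantities that the plug-in procedure already estimates, so Proposition~\ref{prop:exist}(ii) offers a simple check.

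\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}

Start from the equation of $R_t$. Going backward in a causal order, replace each $R_s$ and each $M_{sk}$, for $s\ge1$ and $k\ne j$, by the right side of its own equation. What remains is affine in the exogenous variables and $M_{1j},\dots,M_{tj}$. The interventions in question discard none of the equations used, so this expression for $R_t$ holds under each of them. Under the intervention in \eqref{eq:c}, only its term in $M_{ij}$ depends on $m_i$. The coefficient of $M_{ij}$ is therefore $c_{it}$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

As an affine function of the exogenous variables, $M_{ij}$ has coefficient $\theta_{A_s\to M_{ij}}$ on $A_s$. Taking expectations in \eqref{eq:identity} under three interventions and differentiating, we thus get
\begin{align*}
\frac{\partial}{\partial a}\E[R_t\mid do(A_s=a,\ \forall s\le t)]
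 &=\sum_{s=1}^t b_{st}+\sum_{i=1}^t c_{it}\sum_{s=1}^i\theta_{A_s\to M_{ij}},\\
\frac{\partial}{\partial a}\E[R_t\mid do(A_s=a,\ M_{sj}=m,\ \forall s\le t)]
 &=\sum_{s=1}^t b_{st},\\
\frac{\partial}{\partial m}\E[R_t\mid do(M_{sj}=m)]
 &=c_{st}+\sum_{i=s+1}^t c_{it}\,\theta_{M_{sj}\to M_{ij}}.
\end{align*}
The first line minus the second is \eqref{eq:finite}, and the third is \eqref{eq:recursion}. \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}

First, we pass to generating functions. The effect of a value assigned at stage $s$ on a variable at stage $t$ is computed from the equations of stages $s,\dots,t$ alone. By time invariance, $\theta_{A_s\to X_t}$, $\theta_{M_{sj}\to X_t}$ and $c_{st}$ therefore depend only on $t-s$. With $c(z)=\sum_{t\ge1}c_{1t}z^{t-1}$, equation \eqref{eq:finite} and the case $s=1$ of \eqref{eq:recursion} become
\[
(1-z)\sum_{T\ge1}\eta_j^{(T)}z^{T-1}=\frac{u_j(z)\,c(z)}{1-z},\qquad v_{d+1}(z)=v_j(z)\,c(z).
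\]
Eliminating $c(z)$ gives the identity of formal power series
\begin{equation}\label{eq:G}
G(z)=(1-z)^2\sum_{T\ge1}\eta_j^{(T)}z^{T-1}.
\end{equation}

Next, we compute $u$ and $v$. By acyclicity, $I-W^\top$ is invertible. At a stage where no mediator is intervened on, $M_t=\mu_t+(I-W^\top)^{-1}\epsilon_{wt}$, so \eqref{eq:model} reads
\[
(I-B_6)X_t=B_7X_{t-1}+\delta A_t+(\text{intercepts and errors}),\qquad \delta=(\delta_1^\top,\delta_2)^\top.
\]
Differentiate this under $do(A_1=a)$ for $t\ge1$, and under $do(M_{1j}=m)$ for $t\ge2$. Multiplying by $z^{t-1}$ and summing gives, with $K(z)=I-B_6-zB_7$,
\begin{equation}\label{eq:K}
K(z)u(z)=\delta,\qquad K(z)\{v(z)-v(0)\}=zB_7v(0).
\end{equation}
Since $\det K(0)=1$ and $v_j(0)=1$, the series $u$, $v$ and $G$ are the Taylor series at $0$ of rational functions, which we denote by the same letters.

The matrix $K(1)$ is invertible by hypothesis, so we may put $z=1$ in \eqref{eq:K}. Multiplying the first equation on the left by the $d\times(d+1)$ matrix $\big((1-\zeta_2)I,\ \zeta_1\big)$ gives $(N,\ 0)\,u(1)=(1-\zeta_2)\delta_1+\delta_2\zeta_1$. The second equation says that $v(1)-v(0)=(B_2^\top,B_{3j})^\top$. Hence
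\[
u_j(1)=B_{1j},\qquad v_j(1)=1+B_{2j}\ne0,\qquad v_{d+1}(1)=\theta_{M_{1j}\to R_1}+B_{3j}.
\]
So $G$ is continuous at $1$, and $G(1)$ is the middle expression in \eqref{eq:infinite}. This equals the last expression because $B_{4j}=B_{1j}B_{2j}$ and $B_{5j}=B_{1j}B_{3j}$.

Finally, we let $z\uparrow1$. Since $\eta_j^{(T)}/T$ converges, the series in \eqref{eq:G} converges for $|z|<1$, and \eqref{eq:G} holds there by the identity theorem. For $0<z<1$, it exhibits $G(z)$ as an average of the numbers $\eta_j^{(T)}/T$ with weights $(1-z)^2Tz^{T-1}$. These weights are positive and sum to one, and each tends to zero as $z\uparrow1$. Therefore $G(1)=\lim_{z\uparrow1}G(z)=\eta_j^{(\infty)}$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

The derivation of \eqref{eq:G}, \eqref{eq:K} and the rationality of $G$ used neither the existence of the limit nor any of the inverses in Theorem~\ref{thm:infinite}.

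For (i), note that for any real $\eta$, equation \eqref{eq:G} gives
\[
D(z):=\frac{G(z)-\eta}{(1-z)^2}=\sum_{T\ge1}\big(\eta_j^{(T)}-\eta T\big)z^{T-1}.
\]
If $\eta_j^{(T)}/T\to\eta$, the coefficients are $o(T)$. Then $D$ is analytic in $|z|<1$ and is $o\{(1-|z|)^{-2}\}$ as $|z|\uparrow1$, so its poles on the unit circle are simple. It follows that $G=\eta+(1-z)^2D$ has the stated properties.

Conversely, suppose that $G$ has these properties, and take $\eta=G(1)$. Then $D$ has no pole in the open unit disc and at most simple poles on the circle. Expand $D$ in partial fractions. The polynomial part affects finitely many Taylor coefficients, a pole outside the circle contributes coefficients tending to zero, and a simple pole on the circle contributes bounded coefficients. Hence $\eta_j^{(T)}-G(1)\,T$ is bounded.

For (ii), we have $K(z)=K(0)(I-zF)$, so \eqref{eq:K} gives $u(z)=(I-zF)^{-1}u(0)$ and $v(z)=(I-zF)^{-1}v(0)$. These have no pole in $|z|\le1$. Moreover, the identity $\det(I+xy^\top)=1+y^\top x$ yields
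\[
\frac{\det(I-zF_j)}{\det(I-zF)}=1+z\,e_j^\top F(I-zF)^{-1}v(0)=v_j(z).
\]
So $v_j$ has no zero in $|z|\le1$, and $G$ has no pole there. \qed

\end{document}
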